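# Minimax Estimation and Aggregation of Mixture Densities with Measurement Errors, up to Logarithmic Factors, for Every Dictionary

Claude

*Autonomous unpublished manuscript*

**Abstract.** A latent density is a mixture of $W$ known densities and is seen only through $n$ contaminated observations. We determine its minimax $L_2$ and $L_1$ risks, and the minimax $\ell_1$ risk of the weights, up to a power of $\log(eWn)$. The model must be convex and dominated. This allows any known error mechanism, and also unknown mechanisms subject to linear constraints. No condition on coherence, smoothness or Fourier decay is needed. The answer is the packing radius in Fano's lower bound. For a known mechanism, the result extends to mixtures whose observed density lies within squared Hellinger distance $\rho\ge s\log(eWn)/n$ of an $s$-sparse one. For convex classes bounded in $L_2$, we also characterize the optimal remainder of convex aggregation with measurement errors, up to logarithmic factors in the remainder and the sample size and a polynomially small additive term. Examples show that a logarithmic gap is unavoidable and that the packing formula fails for exactly sparse classes. The estimators come from the minimax theorem, and we make no claim about their running time.

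## 1. Introduction

Mixtures of known densities are a standard description of heterogeneous data, and such data are often recorded with error. Bunea et al. (2010) and Bertin et al. (2011) estimated sparse mixtures by $\ell_1$ methods when there is no error. Pensky (2016) treated indirect observations, assuming that the dictionary functions can be inverted and, for fast rates, that a compatibility condition holds.

Yang et al. (2019) proposed a weighted Elastic-net for observations $X_i=Z_i+\varepsilon_i$. Their oracle inequalities rest on coherence or eigenvalue conditions and on an approximate orthogonality assumption for the errors. They close by posing the problem of aggregating densities from contaminated data.

These works bound the risk of particular procedures. They leave open the basic question: for a given dictionary and a given error mechanism, how well can the latent density be estimated?

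General answers are known in three situations.

- When the loss is comparable to the Hellinger distance between the *observed* laws, metric entropy gives the rate; see Le Cam (1973), Birgé (1983) and Yang and Barron (1999). Compton et al. (2026) obtain optimal Kullback–Leibler rates for directly observed mixtures of arbitrary densities. Measurement errors destroy this comparability.
- For a *single* linear functional on a convex class, a two-point bound gives the rate; see Donoho and Liu (1991), Juditsky and Nemirovski (2009) and Polyanskiy and Wu (2019).
- For a whole function or vector, matching bounds are known under special geometry. Examples are smoothness classes with regular Fourier decay (Carroll and Hall, 1988; Fan, 1991) and ellitopes in Gaussian noise (Juditsky and Nemirovski, 2018).

For general convex classes, Foster et al. (2022) and Chen et al. (2024) give upper and lower bounds that differ by the logarithm of a cardinality or covering number. In our problem that factor can be a power of $W$ or $n$, so it does not identify the rate.

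We reduce the gap to a power of the *iterated* logarithm of the covering number. Let $r_n$ be the largest separation that the usual form of Fano's method certifies, and let $R_n$ be the minimax $L_2$ risk for the latent density. For every square-integrable dictionary, every known error mechanism and every convex set of weights,

$$
r_n/18\ \le\ R_n\ \le\ C\log^{3/2}(eWn)\,r_n .
$$

Thus a packing calculation gives the upper bound as well as the lower bound. Related results hold for other norms, unknown mechanisms, approximately sparse mixtures and aggregation. To our knowledge, no such characterization was available for indirect observations.

The proof starts by giving the statistician a label that describes the answer. Further observations allow this label to be replaced by one of about half the entropy, at a small cost in accuracy. After repeated halving, the label can be discarded. The chain-rule step comes from Russo and Van Roy (2016), and its use with convex classes from Foster et al. (2022). Dong and Van Roy (2018) apply it to a compressed target. The repeated compression, and its match with Fano's bound, are the new ingredients.

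Section 2 introduces the model. Section 3 states the results, Section 4 gives examples, and Section 5 concludes. The proofs are in the Appendix. Throughout, $C$ and $c$ are positive absolute constants.

## 2. Density Estimation

### 2.1 Mixture models with measurement errors

Let $h_1,\dots,h_W$ be probability densities. For $\beta$ in the probability simplex $\Delta_W$, put $h_\beta=\sum_j\beta_jh_j$. We observe i.i.d. variables $X_1,\dots,X_n$ with density $g_\theta$, $\theta\in\Theta$, and we estimate a target $\tau(\theta)$. Assume that

- **(H.1):** $\Theta$ is convex, the $g_\theta$ are densities with respect to one $\sigma$-finite measure, and $\theta\mapsto g_\theta$ is affine.
- **(H.2):** $\tau$ is an affine map into a separable normed space, and $\mathcal T=\tau(\Theta)$ is totally bounded.

The target may be the latent density or the vector of weights. Assumption (H.1) covers the following cases.

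*Known mechanism.* Let $Z\sim h_\beta$, and draw $X$ from any known Markov kernel given $Z$. Then $g_\beta=\sum_j\beta_jg_j$, where $g_j$ is the observed density when $Z\sim h_j$. Here $\Theta$ is any convex subset of $\Delta_W$, such as the weighted $\ell_1$ ball $\{\beta\in\Delta_W:\sum_j\omega_j\beta_j\le a\}$.

*Unknown mechanism.* Let $\theta$ consist of $\beta$ and a joint law of $(Z,X)$ under which $Z\sim h_\beta$, $X$ has a density, and

$$
E(X-Z\mid Z)=0,\qquad E(|X-Z|^2\mid Z)\le\sigma^2 .
$$

These constraints are linear in $\theta$. Any other linear constraints may replace them.

*Misspecified dictionary.* The latent density ranges over a convex class that need not consist of mixtures of the $h_j$. This is the setting of aggregation.

The minimax risk, with randomized estimators allowed, is

$$
R_n=R_n(\Theta)=\inf_{\hat\tau}\sup_{\theta\in\Theta}\big(E_\theta\|\hat\tau-\tau(\theta)\|^2\big)^{1/2}.
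$$

Let $D$ be the diameter of $\mathcal T$. We exclude the trivial case $D=0$.

### 2.2 The packing radius

Write $K(\theta,\theta')$ for the Kullback–Leibler divergence of $g_\theta$ from $g_{\theta'}$. For real $m>0$, define

$$
r_m=r_m(\Theta)=\sup\ \min_{1\le i<j\le M}\|\tau(\theta_i)-\tau(\theta_j)\|. \tag{2.1}
$$

The supremum is over all $M\ge2$ and all $\theta_0,\theta_1,\dots,\theta_M\in\Theta$ such that

$$
m\,K(\theta_i,\theta_0)\le\log M,\qquad 1\le i\le M .
$$

The neighbourhood in (2.1) is measured on the observed laws, while the separation is measured on the latent targets.

**Lemma 1.** *Under (H.1)–(H.2), the following hold.*

*(a) $r_m\le r_{m/a}\le a\,r_m$ for $a\ge1$.*

*(b) $r_1=D$, and hence $D\le n\,r_n$.*

*(c) $\|\tau(\theta)-\tau(\theta_0)\|\le r_m\{1+2mK(\theta,\theta_0)\}$.*

*(d) Let $j\ge1$. A set of parameters satisfying $mK(\theta,\theta_0)\le j$, whose targets are pairwise more than $r_m$ apart, has at most $e^j$ elements.*

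### 2.3 Conditioning cannot take us out of the model!

Give $\theta$ a finitely supported prior. Given $\theta$, let $X_1,X_2,\dots$ be i.i.d. with density $g_\theta$, and write $X^t=(X_1,\dots,X_t)$. A *label at time $t$* is a countably valued measurable function $A$ of $(\theta,X^t)$. For $u\ge t$, put

$$
\bar\theta_u=E(\theta\mid X^u),\qquad \bar\theta_u^A=E(\theta\mid X^u,A),\qquad
\bar\tau_u=\tau(\bar\theta_u),\qquad \bar\tau_u^A=\tau(\bar\theta_u^A).
$$

By (H.1), both conditional means belong to $\Theta$. The density of $X_{u+1}$ is $g_{\bar\theta_u}$ given $X^u$, and $g_{\bar\theta_u^A}$ given $(X^u,A)$. With $H$ denoting Shannon entropy and $I$ mutual information, we therefore have

$$
E\,K(\bar\theta_u^A,\bar\theta_u)=I(A;X_{u+1}\mid X^u)=H(A\mid X^u)-H(A\mid X^{u+1}), \tag{2.2}
$$

provided $H(A\mid X^t)<\infty$. The right side telescopes. At a typical time, the parameters $\bar\theta_u^A$ thus lie near a common centre, as in (2.1).

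## 3. Mixture Density Estimation and Aggregation

### 3.1 Data-dependent labels

The next lemma exchanges observations for a shorter label.

**Lemma 2.** *Assume (H.1)–(H.2). Let $A$ be a label at time $t$ with $H(A\mid X^t)\le k$, let $m>0$, and let $w\ge1$ be an integer. Then there exist a nonrandom time $u\in\{t,\dots,t+w-1\}$, a label $A'$ that is a function of $(X^u,A)$, and a $\mathcal T$-valued function $q$ of $(X^u,A')$ such that*

$$
\|\bar\tau_u^A-q\|\le r_m\ \text{ a.s.},\qquad H(A'\mid X^u)\le \frac{2mk}{w}+2, \tag{3.1}
$$

$$
E\|\bar\tau_u^A-\bar\tau_u\|\le r_m\Big(1+\frac{2mk}{w}\Big). \tag{3.2}
$$

### 3.2 Non-asymptotic minimax bounds

Let $N$ be the smallest size of an $r_n$-net of $\mathcal T$ contained in $\mathcal T$. Put

$$
L=1+\lceil\log_2(1+\log N)\rceil .
$$

**Theorem 1.** *Under (H.1)–(H.2), $R_n\ge r_n/18$ for every $n\ge1$. Conversely:*

*(i) If the norm comes from an inner product, then*

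$$
R_n\le C\sqrt L\,r_{n/L}\le CL^{3/2}r_n .
$$

*(ii) If $\|x+y\|^2+\|x-y\|^2\ge2\|x\|^2+2\kappa\|y\|^2$ for some $\kappa\in(0,1]$ and all $x,y$, then $R_n\le C\kappa^{-1}L^2r_n$.*

*(iii) For an arbitrary norm, $R_n\le Ce^{2\sqrt L}\,r_n$.*

The class need not be symmetric or finite-dimensional. The densities need not be bounded above or below. For dictionaries, the theorem takes the following form.

**Corollary 1.** *Assume (H.1), and let the latent density be $h_{\beta(\theta)}$ for an affine map $\beta:\Theta\to\Delta_W$. If the $h_j$ are square-integrable and the target is $h_\beta$ in $L_2$, then*

$$
r_n/18\le R_n\le C\log^{3/2}(eWn)\,r_n .
$$

*If the target is $h_\beta$ in $L_1$, or $\beta$ in $\ell_1$, the same holds for every dictionary with exponent $3$ in place of $3/2$.*

*If the loss is $L_2$ and $\beta(\Theta)=\Delta_W$, then $\log(eWn)$ may be replaced by $\log(en\log(eW))$.*

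One consequence is that error mechanisms can be compared through pairwise divergences alone. Neither mechanism has to be a randomization of the other.

**Corollary 2.** *Consider two observation schemes satisfying (H.1) on the same $\Theta$, with the same target from Corollary 1. Denote their divergences by $K,K'$ and their risks by $R_n,R_n'$. If $K'\le aK$ for some $a\ge1$, then*

$$
R_n\le Ca\log^3(eWn)\,R_n' .
$$

### 3.3 Approximately sparse mixtures

Sparse classes are not convex. Nevertheless, the characterization survives if we allow an approximation error of the size of the usual sparse estimation error.

Suppose that the mechanism is known, and write $d_H^2(g,g')=\int(\sqrt g-\sqrt{g'})^2$. Let $\Sigma_s$ be the set of vectors in $\Delta_W$ with at most $s$ nonzero entries. Define

$$
\mathcal B(\beta',\rho)=\{\beta\in\Delta_W:d_H^2(g_\beta,g_{\beta'})\le\rho\},\qquad
\Theta_s(\rho)=\bigcup_{\beta'\in\Sigma_s}\mathcal B(\beta',\rho),
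$$

and put $r_n^*=\sup_{\beta'\in\Sigma_s}r_n(\mathcal B(\beta',\rho))$.

**Theorem 2.** *Let $1\le s\le W$ and $\rho\ge s\log(eWn)/n$. For every known mechanism and every square-integrable dictionary, the $L_2$ risk for the latent density satisfies*

$$
r_n^*/18\le R_n(\Theta_s(\rho))\le C\log^{3/2}(eWn)\,r_n^* .
$$

*For $h_\beta$ in $L_1$, or $\beta$ in $\ell_1$, the same holds for every dictionary with exponent $3$.*

### 3.4 Optimal oracle inequalities for aggregation

Now let $\tau(\theta)\in L_2$ be the latent density, which need not be a mixture of the dictionary. Fix a nonempty closed set $\mathcal A\subset\Delta_W$, and define

$$
\mathcal E(\beta,\theta)=\|h_\beta-\tau(\theta)\|_2^2-\min_{\beta'\in\mathcal A}\|h_{\beta'}-\tau(\theta)\|_2^2,
\qquad
\mathcal R_n=\inf_{\hat\beta\in\mathcal A}\sup_{\theta\in\Theta}E_\theta\,\mathcal E(\hat\beta,\theta).
$$

Thus $\mathcal R_n$ is the best remainder in an oracle inequality with leading constant one. The choice $\mathcal A=\Delta_W$ is convex aggregation. The choice $\mathcal A=\Sigma_s$ asks for a nearly best $s$-component approximation.

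For a finitely supported prior $\pi$ with mean $\bar\theta$, let $I_\pi=E_\pi K(\theta,\bar\theta)$. This is the information in one observation. Define

$$
\Psi_m=\sup_\pi\ \inf\big\{E\,\mathcal E(A,\theta):\ I(A;\theta)\le mI_\pi\big\},
$$

where $A$ ranges over finitely valued random elements of $\mathcal A$ jointly distributed with $\theta\sim\pi$. This is the rate-distortion form of Fano's bound. Like $r_m$, it involves the mechanism only through divergences for a single observation.

**Theorem 3.** *Assume (H.1), let $\tau$ be affine, and suppose that $\|h_j\|_2\le U$ and $\|\tau(\theta)\|_2\le U$ for all $j$ and $\theta$. For every $\delta\in(0,1)$, with $\Lambda=C\log(eW/\delta)$,*

$$
\Psi_n\ \le\ \mathcal R_n\ \le\ \Lambda\big(\Psi_{n/\Lambda}+\delta U^2\big).
$$

With $\delta$ a negative power of $n$, the factor $\Lambda$ is logarithmic. This characterizes the aggregation problem of Yang et al. (2019) when the benchmark is the best convex combination. The upper bound also applies against the best single candidate, but we do not claim optimality for that weaker benchmark.

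## 4. Examples

### 4.1 An upper bound from a packing calculation

On a torus of any dimension, let $\|f\|_{(t)}^2=\sum_\xi(1+|\xi|)^{2t}|\hat f(\xi)|^2$. Take $W\ge2$, $\Theta=\Delta_W$ and the $L_2$ loss. Suppose that $\max_j\|h_j\|_{(t)}\le U$ for some $t>0$. Let the additive error have a known bounded density $f_\varepsilon$ with $|\hat f_\varepsilon(\xi)|\ge c_0(1+|\xi|)^{-\alpha}$, where $\alpha>0$. In this example, $\lesssim$ hides constants depending on $U$, $c_0$ and $\|f_\varepsilon\|_\infty$.

Consider a configuration in (2.1), and put $k=\log M$. Since

$$
K\ge d_H^2\ge\frac{\|g-g'\|_2^2}{4\|f_\varepsilon\|_\infty},
$$

every difference $f$ of two targets has $\|f\|_{(-\alpha)}\lesssim\sqrt{k/n}$.

By Maurey's sampling argument, each mixture is within $U/\sqrt q$, in $\|\cdot\|_{(t)}$, of an average of $q$ dictionary elements. There are at most $W^q$ such averages. Hence some difference has

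$$
\|f\|_{(t)}\lesssim y:=\min\{1,\sqrt{(\log W)/k}\}.
$$

Put $\nu=t/(t+\alpha)$ and $v=\sqrt{(\log W)/n}$. Interpolation gives $\|f\|_2\lesssim\min\{v^\nu y^{1-2\nu},y\}\le v^{\min(\nu,1/2)}$. Corollary 1 now yields

$$
R_n\lesssim\log^{3/2}(en\log(eW))\Big(\frac{\log W}{n}\Big)^{\min\{1/4,\ t/(2t+2\alpha)\}} .
$$

No estimator had to be analysed, and the coherence of the dictionary played no part.

### 4.2 Limits of the characterization

**Proposition 1.** *Consider the $L_2$ loss with a known mechanism and $n=W^3$.*

*(a) For every even $W$, there are a dictionary of size $W$ and a mechanism for which $R_n(\Delta_W)\ge c\sqrt{\log W}\,r_n(\Delta_W)$.*

*(b) For every $s\ge2$ and $W=4s^2$, there are an orthonormal dictionary of size $W+1$ and a mechanism for which*

$$
R_n(\Sigma_{s+1})\ge c\sqrt{s/\log s}\ r_n(\Sigma_{s+1}).
$$

In (a) we have $L\le C\log W$, so Theorem 1 needs a factor of order at least $\sqrt L$. Part (b) shows that approximate sparsity cannot be replaced by exact sparsity in Theorem 2. It adapts a phenomenon found by Cai and Low (2004) for linear functionals on nonconvex sets.

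## 5. Summary and Discussions

For convex dominated mixture models, Fano's packing radius determines the minimax $L_2$ and $L_1$ risks of the latent density, and the $\ell_1$ risk of the weights, up to logarithmic factors. The same holds for approximately sparse mixtures under a known mechanism. A rate-distortion version determines the remainder of aggregation in the sense of Theorem 3.

Several questions remain. Our estimators are not explicit, and their computational cost is unknown. The best power of $L$ in the bound $R_n\le CL^{p}r_n$ for inner-product norms lies between $1/2$ and $3/2$. Finally, errors that have an unknown law and are required to be independent of $Z$ generally form a nonconvex model. There our results give only the upper bound for the convex hull.

## Appendix A. Technical Details

We use the standard inequalities of Fano, Assouad and Le Cam (Tsybakov, 2009), and three further facts.

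**(F1)** In a dominated model with finitely many actions and bounded loss, the minimax risk over randomized rules is attained. It equals the supremum of the Bayes risks over finitely supported priors. This follows from the minimax theorem of Ky Fan (1953), since the rules form a weak-$*$ compact convex set on which each risk is continuous and affine.

**(F2)** For $1<p\le2$, the $L_p$ norm satisfies the condition in Theorem 1(ii) with $\kappa=p-1$ (Ball et al., 1994).

**(F3)** Let $\mathcal N$ be a finite set of densities. From $n$ i.i.d. observations with an arbitrary density $g$, one can select $\hat g\in\mathcal N$ such that, for every $x>0$, with probability at least $1-e^{-x}$,

$$
d_H^2(g,\hat g)\le C\Big\{\min_{g'\in\mathcal N}d_H^2(g,g')+\frac{1+\log|\mathcal N|+x}{n}\Big\}.
$$

See Birgé (2006) and Baraud et al. (2017).

### Proof of Lemma 1

Replace $\theta$ by $\theta_0+t(\theta-\theta_0)$, where $0<t\le1$. This multiplies distances between targets by $t$. By convexity, it multiplies $K(\theta,\theta_0)$ by at most $t$. Taking $t=1/a$ proves the second inequality in (a). The first is immediate.

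Any two parameters have divergence at most $\log2$ from their midpoint. Hence $r_1=D$, and (b) follows from (a).

For (c), we may assume $K(\theta,\theta_0)<\infty$. Apply (2.1) with $M=2$ to $\theta_0$ and $\theta_0+t(\theta-\theta_0)$, where $t=1/(1+2mK(\theta,\theta_0))$.

For (d), any $M>e^j$ such parameters would be admissible in (2.1) with separation greater than $r_m$. ∎

### Proof of Lemma 2

Sum (2.2) over $u=t,\dots,t+w-1$. For some $u$ in this range, the variable $Y=mK(\bar\theta_u^A,\bar\theta_u)$ has $EY\le mk/w$. Lemma 1(c) gives (3.2).

Put $J=\lfloor Y\rfloor+1$. Given $X^u$, the centre $\bar\theta_u$ is fixed. Moreover, $\bar\theta_u^A$ has finitely many possible values, one for each atom of the posterior.

For each $j$, consider the values with $J=j$. Select a maximal subset whose targets are pairwise more than $r_m$ apart. We do so greedily in a fixed order of the atoms, which makes the selection measurable. By Lemma 1(d), at most $e^j$ values are selected.

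Let $i$ be the index of the first selected value in group $J$ whose target is within $r_m$ of $\bar\tau_u^A$. Let $q$ be that target, and put $A'=(J,i)$. Then $A'$ is a function of $(X^u,A)$, and $q$ is a function of $(X^u,A')$.

The weights $(2e)^{-j}$ on the pairs $(j,i)$ with $j\ge1$ and $1\le i\le e^j$ sum to at most one. Gibbs' inequality therefore gives

$$
H(A'\mid X^u)\le(1+\log2)\,EJ\le2(EY+1).
$$

This proves (3.1). ∎

### A reduction to Bayes risks

**Lemma 3.** *Assume (H.1)–(H.2). Suppose that, for every finitely supported prior, some $\mathcal T$-valued estimator based on $X^{2n}$ satisfies $E\|\hat\tau-\tau(\theta)\|\le b$. Then $R_n\le C(b+r_n)$.*

*Proof.* Round these estimators to a finite $r_n$-net and apply (F1). We obtain one estimator based on $2n$ observations whose mean error is at most $b'=b+r_n$ for every $\theta$.

We next use the median device of Nemirovski and Yudin (1983). Compute five independent estimates. Choose the one that is the centre of the smallest ball containing three of them. If three estimates are within $x$ of the target, this ball has radius at most $2x$ and contains one of those three. The chosen estimate is then within $3x$ of the target. By Markov's inequality and a union bound,

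$$
P_\theta(\text{error}>3x)\le10(b'/x)^3 .
$$

Integration gives $R_{10n}\le Cb'$.

Finally, fix $\theta_*\in\Theta$. Generate $10n$ observations, each of which is a fresh observation from $g_\theta$ with probability $1/40$ and is simulated from $g_{\theta_*}$ otherwise. They are i.i.d. with parameter $\theta_*+(\theta-\theta_*)/40$. An estimator of the corresponding target gives an estimator of $\tau(\theta)$ with $40$ times the error.

The number of real observations needed is binomial with mean $n/4$. It exceeds $n$ with probability at most $e^{-n+(e-1)n/4}\le e^{-n/2}$. In that event, output $\tau(\theta_*)$. By Lemma 1(b),

$$
R_n\le40R_{10n}+De^{-n/4}\le Cb'+2r_n. \qquad ∎
$$

### Proof of Theorem 1

**Lower bound.** Take a configuration in (2.1) with $m=n$ and separation $d>0$. Shrink it towards $\theta_0$ by the factor $1/3$. Under the uniform prior on the resulting points, $I(\theta;X^n)\le\frac13\log M$.

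By Fano's inequality, the error probability $p$ of any decoder satisfies

$$
(1-p)\log M-h_{\rm bin}(p)\le\tfrac13\log M,
$$

where $h_{\rm bin}$ is the binary entropy. Since $h_{\rm bin}(1/9)<0.51\log2$, this forces $p>1/9$. Every estimator thus errs by at least $d/6$ with average probability at least $1/9$. Hence $R_n\ge d/18$.

**The chain of labels.** For (i) and (ii), set $S=L-1$ and $a=2$. For (iii), set $S=\lceil\sqrt L\rceil$ and $a=2^S$. In each case $a\ge2$ and $a^S\ge\log N$.

If $n\le S$, all the bounds follow from $R_n\le D=r_1$ and Lemma 1. Otherwise, put

$$
w=\Big\lfloor\frac n{S+1}\Big\rfloor,\qquad m=\frac w{2a},\qquad r=r_m .
$$

Then $n/(4a(S+1))\le m\le n$. By Lemma 1(a),

$$
r_n\le r\le4a\,r_{n/(S+1)}\le4a(S+1)r_n. \tag{A.1}
$$

Fix a finitely supported prior and write $\tau=\tau(\theta)$. Let $q_0$ be a nearest point to $\tau$ in an $r_n$-net of size $N$, and let $A_0$ be its index. Regard $A_0$ as a label at time $t_0=n$.

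Apply Lemma 2 repeatedly to obtain $(t_{l+1},A_{l+1},q_{l+1})$ from $(t_l,A_l)$, for $0\le l\le S$. Then $t_{S+1}\le2n$, and

$$
H(A_{l+1}\mid X^{t_{l+1}})\le a^{-1}H(A_l\mid X^{t_l})+2 .
$$

It follows that $H(A_S\mid X^{t_S})\le a^{-S}\log N+4\le5$.

Define

$$
b_l=E(\tau\mid X^{t_l},A_l),\qquad b_l^+=E(\tau\mid X^{t_{l+1}},A_l),\qquad b_{-1}^+=\tau .
$$

For $0\le l\le S$, the vector $b_l$ is the conditional mean, given $(X^{t_l},A_l)$, of both $b_{l-1}^+$ and $b_l^+$. Also, $\|b_{l-1}^+-q_l\|\le r$, and $q_l$ is a function of $(X^{t_l},A_l)$. Consequently,

$$
\|b_{l-1}^+-b_l\|\le2r. \tag{A.2}
$$

Our estimator is $\hat\tau=\bar\tau_{t_{S+1}}$, which uses no label. By (3.2) in the last application of Lemma 2,

$$
E\|\hat\tau-\tau\|\le E\|\tau-b_S^+\|+4r. \tag{A.3}
$$

It remains to bound the first term on the right.

**Case (i).** By the orthogonality of conditional expectations,

$$
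E\|\tau-b_l^+\|^2\le E\|\tau-b_l\|^2=E\|\tau-b_{l-1}^+\|^2+E\|b_{l-1}^+-b_l\|^2 .
$$

With (A.2), this gives $E\|\tau-b_S^+\|^2\le4Lr^2$. The claim follows from (A.3), Lemma 3 and (A.1).

**Case (ii).** Let $V$ be a finitely valued random vector. Apply the assumed inequality to $x=(V+EV)/2$ and $y=(V-EV)/2$. Since $E\|x\|^2\ge\|EV\|^2$, we obtain

$$
\frac\kappa2\,E\|V-EV\|^2\le E\|V\|^2-\|EV\|^2. \tag{A.4}
$$

Put $z=E(\tau\mid X^n)$. By the triangle inequality and conditional Jensen, the root mean square error of $z$ under the prior is at most twice that of any estimator based on $X^n$. Hence $E\|\tau-z\|\le2R_n$. Jensen's inequality also gives $E\|b_{l-1}^+-z\|\le2R_n$ for every $l$.

Using Jensen again, together with (A.2), we find

$$
E\|b_l^+-z\|^2\ge E\|b_l-z\|^2\ge E\|b_{l-1}^+-z\|^2-4r\,E\|b_{l-1}^+-z\| .
$$

Summing over $l$ gives

$$
E\|\tau-z\|^2-E\|b_S^+-z\|^2\le8LrR_n .
$$

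Apply (A.4) to $V=\tau-z$, conditionally on $(X^{t_{S+1}},A_S)$. It yields $E\|\tau-b_S^+\|^2\le16LrR_n/\kappa$. By (A.3) and Lemma 3,

$$
R_n\le C\sqrt{LrR_n/\kappa}+Cr .
$$

Since $R_n\le D<\infty$, we conclude that $R_n\le CLr/\kappa$. Now use (A.1).

**Case (iii).** If $\|\tau-q_l\|\le x$ almost surely, then $\|b_l^+-q_l\|\le x$. Hence $\|\tau-b_l^+\|\le2x$ and $\|\tau-q_{l+1}\|\le2x+r$. Starting from $x=r$, induction gives $\|\tau-b_S^+\|\le2^{S+2}r$. By (A.3), Lemma 3 and (A.1),

$$
R_n\le C(S+1)4^Sr_n\le Ce^{2\sqrt L}r_n. \qquad ∎
$$

### Proof of Corollary 1

The targets lie in a space of dimension at most $W$. In any norm on this space, comparison of volumes and Lemma 1(b) give

$$
N\le(1+2D/r_n)^W\le(3n)^W .
$$

Thus $L\le C\log(eWn)$, and Theorem 1(i) proves the $L_2$ claim.

If $\beta(\Theta)=\Delta_W$, average $n^2$ dictionary elements drawn independently with probabilities $\beta_j$. The mean squared $L_2$ distance of this average from $h_\beta$ is at most $D^2/n^2\le r_n^2$. Hence $N\le W^{n^2}$, which gives the stated improvement.

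For $L_1$, let $f_1,\dots,f_d$, $d\le W$, be an Auerbach basis of the span of the dictionary. Thus $\|f_i\|_1=1$, and each coordinate of a function $f$ in the span is at most $\|f\|_1$ in absolute value. The probability density $\mu=d^{-1}\sum_i|f_i|$ then satisfies $|f|\le W\|f\|_1\mu$. For $p=1+1/\log(eW)$,

$$
\|f\|_1\le\|f/\mu\|_{L_p(\mu)}\le W^{(p-1)/p}\|f\|_1\le e\|f\|_1 .
$$

Passing to the middle norm changes $R_n$ and $r_n$ by at most the factor $e$. By (F2), Theorem 1(ii) applies with $\kappa=1/\log(eW)$. The $\ell_1$ case is the same argument with counting measure. ∎

### Proof of Corollary 2

A configuration admissible for $r_n$ is admissible for $r'_{n/a}$. Hence $r_n\le r'_{n/a}\le ar_n'\le18aR_n'$. Apply Corollary 1. ∎

### Proof of Theorem 2

Each $\mathcal B(\beta',\rho)$ is convex, so the lower bound follows from Theorem 1. For the upper bound we need two observations.

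First, let $D_0$ be the diameter of $\tau(\Delta_W)$. For $\beta'\in\Sigma_s$ and $\beta\in\Delta_W$, put $\beta''=\beta'+(\beta-\beta')/(2n)$. Then $d_H^2(g_{\beta''},g_{\beta'})\le1/n\le\rho$, and

$$
K(\beta',\beta'')\le-\log\Big(1-\frac1{2n}\Big)\le\frac{\log2}n .
$$

The pair $\beta',\beta''$ is therefore admissible in (2.1), with centre $\beta''$. Hence $\|\tau(\beta)-\tau(\beta')\|\le2nr_n^*$, and $D_0\le4nr_n^*$. This settles $n=1$, so assume $n\ge2$.

Second, for $a\ge1$, the map $\beta\mapsto\beta'+(\beta-\beta')/a$ sends $\mathcal B(\beta',a\rho)$ into $\mathcal B(\beta',\rho)$. By joint convexity, it does not increase $K$. Thus

$$
r_n(\mathcal B(\beta',a\rho))\le a\,r_n^*. \tag{A.5}
$$

Let $\mathcal N$ consist of the vectors in $\Sigma_s$ whose entries are multiples of $1/n$. Then $\log|\mathcal N|\le s\log(2Wn)\le n\rho$. Each vector in $\Sigma_s$ is within $\ell_1$ distance $s/n\le\rho$ of $\mathcal N$. Since $d_H^2(g_\beta,g_{\beta'})\le\|\beta-\beta'\|_1$, every $\beta\in\Theta_s(\rho)$ satisfies

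$$
\min_{\beta'\in\mathcal N}d_H^2(g_\beta,g_{\beta'})\le4\rho .
$$

Apply (F3), with $x=2\log n$, to the first $\lceil n/2\rceil$ observations. We obtain $\tilde\beta\in\mathcal N$ such that $\beta\in\mathcal B(\tilde\beta,C\rho)$ with probability at least $1-n^{-2}$.

Apply Corollary 1 on this convex set to the remaining observations, of which there are at least $n/3$. Move the estimate to a nearest point of the compact set $\tau(\Delta_W)$. This at most doubles its error.

When the selection succeeds, (A.5) and Lemma 1(a) bound the conditional risk as claimed. Failure contributes at most $D_0^2/n^2\le16(r_n^*)^2$ to the mean squared error. ∎

### Proof of Theorem 3

**Lower bound.** Under a prior $\pi$, every estimator satisfies $I(\hat\beta;\theta)\le I(X^n;\theta)\le nI_\pi$. Also, $\mathcal E$ is $4U^2$-Lipschitz in $\beta$ for the $\ell_1$ norm. Rounding $\hat\beta$ to arbitrarily fine finite nets of $\mathcal A$ gives $\mathcal R_n\ge\Psi_n$.

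**Discretization.** Put

$$
\delta'=\delta/12,\qquad \eta=4U^2\delta',\qquad k=W\log(3/\delta').
$$

Choose an $\ell_1$ net $\mathcal A_0\subset\mathcal A$ of radius $\delta'$ with $\log|\mathcal A_0|\le k$. Define $\mathcal E^0$, $\mathcal R_n^0$ and $\Psi_m^0$ with $\mathcal A_0$ in place of $\mathcal A$. Then

$$
0\le\mathcal E^0\le4U^2,\qquad \mathcal R_n\le\mathcal R_n^0+\eta,\qquad \Psi_m^0\le\Psi_m+\eta. \tag{A.6}
$$

Set $S=\lceil\log_2(k/\delta')\rceil$, $m=n/(4S+2)$ and $\psi=\Psi_m^0+\eta$.

**One step.** For a finitely supported prior $p$ and $\gamma>0$, define

$$
F(p,\gamma)=\min_A\{E\,\mathcal E^0(A,\theta)+\gamma I(A;\theta)\}.
$$

The minimum is over conditional laws of $A\in\mathcal A_0$ given $\theta\sim p$. It is attained, and it is continuous in $p$ on any fixed finite set of atoms.

Let $A$ be a minimizer. Let $X\sim g_\theta$ be conditionally independent of $A$ given $\theta$, and let $p^X$ be the posterior. We may use the same conditional law of $A$ under $p^X$. Since $I(A;\theta\mid X)=I(A;\theta)-I(A;X)$, this gives

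$$
EF(p^X,\gamma)\le F(p,\gamma)-\gamma I(A;X). \tag{A.7}
$$

Let $\vartheta=E(\theta\mid A)$, with law $p'$. By (H.1), $p'$ is a finitely supported prior on $\Theta$, and $I_{p'}=I(A;X)$. By the definition of $\Psi_m^0$ and compactness, we can generate $A'\in\mathcal A_0$ from $\vartheta$ so that

$$
I(A';\vartheta)\le mI(A;X),\qquad E\,\mathcal E^0(A',\vartheta)\le\Psi_m^0 .
$$

For fixed $\beta$ and $\beta'$, the difference $\mathcal E^0(\beta',\theta)-\mathcal E^0(\beta,\theta)$ is affine in $\theta$. Since $E(\theta\mid A,A')=\vartheta$,

$$
E\,\mathcal E^0(A',\theta)-E\,\mathcal E^0(A,\theta)
=E\,\mathcal E^0(A',\vartheta)-E\,\mathcal E^0(A,\vartheta)\le\Psi_m^0 .
$$

Data processing gives $I(A';\theta)\le I(A';\vartheta)$. Therefore

$$
F(p,2\gamma)\le F(p,\gamma)+\psi+2m\gamma I(A;X). \tag{A.8}
$$

Fix a prior $\pi$. Let $\pi_t$ be its posterior given $X^t$, and put $f_t(\gamma)=EF(\pi_t,\gamma)$. Applying (A.7) and (A.8) to $\pi_t$ yields

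$$
f_t(2\gamma)\le f_t(\gamma)+\psi+2m\{f_t(\gamma)-f_{t+1}(\gamma)\}. \tag{A.9}
$$

**Iteration.** Start from $(t,\gamma)=(0,\eta/k)$. Choosing $A$ to be the best action for $\theta$ shows that $f_0(\eta/k)\le\eta\le\psi$. Now move according to the following rule.

- If $f_t(\gamma)-f_{t+1}(\gamma)>\psi/(2m)$, increase $t$ by one.
- Otherwise, double $\gamma$. By (A.9), this increases $f$ by at most $2\psi$.

Stop after $S$ doublings. Since $f\ge0$, there can be at most $2m(2S+1)=n$ moves of the first kind. We therefore end with

$$
t\le n,\qquad \gamma\ge4U^2,\qquad f_t(\gamma)\le(2S+1)\psi .
$$

**Removing the dependence on $\theta$.** For any joint law of $(A,\theta)$, let $E_\otimes$ denote expectation under the product of its marginals. The entropy inequality of Donsker and Varadhan, together with $0\le\mathcal E^0/\gamma\le1$, gives

$$
E\,\mathcal E^0+\gamma I(A;\theta)\ge-\gamma\log E_\otimes e^{-\mathcal E^0/\gamma}\ge(1-e^{-1})E_\otimes\mathcal E^0 .
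$$

Hence $\min_{\beta\in\mathcal A_0}E_p\,\mathcal E^0(\beta,\theta)\le2F(p,\gamma)$. Taking $p=\pi_t$ shows that the Bayes risk with $n$ observations is at most $(4S+2)\psi$.

By (F1), the same bound holds for $\mathcal R_n^0$. Then (A.6) gives

$$
\mathcal R_n\le(4S+2)(\Psi_m+3\eta).
$$

Finally, $3\eta=\delta U^2$, $4S+2\le C\log(eW/\delta)$, and $\Psi_m$ is nonincreasing in $m$. ∎

### Proof of Proposition 1

Let $h_0,\dots,h_W$ be uniform on disjoint intervals $J_0,\dots,J_W$. The observation takes values in $\{1,\dots,W\}$.

- If $Z\in J_j$ with $j\ge1$, report $j$ with probability $1/W$, and report a uniform value otherwise.
- If $Z\in J_0$, report a uniform value.

Writing $\bar v=W^{-1}\sum_{j\ge1}v_j$, we have $Wg_\beta(x)=1+\beta_x-\bar\beta\in[1/2,2]$. Put $\sigma=1/W$, so that $\sigma^2=W/n$. For $v=\beta-\beta'$, the inequalities $d_H^2\le K\le\chi^2$ give

$$
\frac1{8\sigma^2}\sum_{j\ge1}(v_j-\bar v)^2\le nK(\beta,\beta')\le\frac2{\sigma^2}\sum_{j\ge1}(v_j-\bar v)^2. \tag{A.10}
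$$

**(a)** Use only $h_1,\dots,h_W$, with $|J_j|=j$. Then $\bar v=0$ and $\|h_\beta-h_{\beta'}\|_2^2=\sum_jv_j^2/j$.

Consider the hypercube

$$
\beta_{2i-1}=\frac1W+\frac{\zeta_i\sigma}8,\qquad \beta_{2i}=\frac1W-\frac{\zeta_i\sigma}8,\qquad \zeta_i=\pm1 .
$$

Neighbours have $nK\le1/4$. Flipping $\zeta_i$ contributes at least $\sigma^2/(16i)$ to the squared distance. Assouad's lemma gives $R_n^2\ge c\sigma^2\log W$.

Now take a configuration in (2.1). Put $k=\log M$ and $d=\min\{W,\lfloor k/2\rfloor\}$. Each difference $v$ from the centre has $\sum_jv_j^2\le8k\sigma^2$.

In the coordinates $v_j/\sqrt j$, the part with $j>d$ has norm at most $4\sigma$. The remaining part lies in an ellipsoid with semi-axes $4\sigma\sqrt{k/(2j)}\ge4\sigma$. By comparison of volumes, the number of balls of radius $4\sigma$ needed to cover this ellipsoid is at most

$$
3^d\big\{(k/2)^d/d!\big\}^{1/2}\le3^{k/2}e^{k/4}<M .
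$$

Two points share a ball, so their targets are at most $8\sqrt2\,\sigma$ apart. Thus $r_n\le12\sigma$, which proves (a).

**(b)** Use $h_0,\dots,h_W$ with intervals of length one. The loss is then the Euclidean distance between weight vectors.

Let $Q$ be a uniformly random $s$-subset of $\{1,\dots,W\}$. Put weight $\sigma$ on each element of $Q$ and the remaining weight on $0$. Each such mixture is at distance at least $s\sigma$ from $h_0$. With $Q'$ an independent copy of $Q$, the averaged law of the sample satisfies, relative to the law under $h_0$,

$$
1+\chi^2=E\Big(1+\frac{|Q\cap Q'|-s^2/W}{n}\Big)^n\le Ee^{|Q\cap Q'|}\le\Big(1+\frac{(e-1)s}W\Big)^s\le e^{(e-1)/4}.
$$

Here we used the binomial bound for the hypergeometric moment generating function. Le Cam's inequality gives $R_n\ge cs\sigma$.

Take a configuration in $\Sigma_{s+1}$, with $k=\log M$. A difference $v$ of two of its points has at most $2s+2\le W/2$ nonzero entries. Hence $W\bar v^2\le\frac12\sum_{j\ge1}v_j^2$, and (A.10) gives

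$$
\sum_{j\ge1}v_j^2\le Ck\sigma^2,\qquad |v_0|\le C\sigma\sqrt{sk}.
$$

Let $C_1$ be a sufficiently large absolute constant.

If $k\le C_1s\log W$, two points have $|v_0|\le C\sigma\sqrt{sk}/(M-1)\le C\sigma\sqrt s$. Their distance is at most $C\sigma\sqrt{s\log W}$.

If $k>C_1s\log W$, at least $e^{k/2}$ points are supported in the same set of size $s+1$. By comparison of volumes, two of them have distance at most

$$
\frac{C\sigma\sqrt{sk}}{e^{k/(2s+2)}-1}\le C\sigma .
$$

Thus $r_n\le C\sigma\sqrt{s\log s}$, which proves (b). ∎
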